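# Indicator Matrix Search for Substitutable Goods: Smoothed Bounds and Exponential Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIMS algorithm of Rui, Liu, and Whinston allocates $M$ types of goods among $N$ agents with concave valuations by repeatedly admitting the agent–good pair with the highest value premium. Its authors conjectured that it is exponential in the worst case and polynomial in practice. We prove both statements for the version that solves each restricted problem exactly, the second in the sense of smoothed analysis and under the following conditions. The logarithms of the valuation coefficients are random with bounded conditional densities. Either the agents' risk tolerances have a bounded ratio, or valuations are exponential with positive coefficients of bounded ratio and bounded total supply. Then the expected number of iterations to an exact optimum is *linear* in $M$. It is polynomial in $N$, in these bounds, and in the initial logarithmic premium, and it does not depend on how supply is divided among the types. From a start with premium at most $\varepsilon$, the dependence on $M$ falls to $O(\varepsilon M+\log^2M)$. Conversely, from a prescribed start, SIMS can take exponentially many iterations even with identical valuation functions. When agents differ greatly in size, such runs survive every perturbation of relative size $c/N^2$, for a constant $c>0$.

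**Keywords:** substitutable goods, resource allocation, pivot rules, smoothed analysis

## 1 Introduction

An advertising platform may serve a moderate number of campaigns while distinguishing an enormous number of audience categories. Its forecasts for these categories change throughout the day. The platform therefore needs an allocation method whose work grows slowly with the number of categories, and which reacts to a small revision with little work.

Rui, Liu, and Whinston (2017), henceforth RLW, model this task as nonlinear allocation with substitution (NAS) and propose the SIMS algorithm. SIMS keeps a sparse matrix that indicates which agents may hold which goods. It solves the problem restricted by that matrix, then admits the pair whose marginal value most exceeds the current price. RLW report excellent numerical performance and leave the complexity open. Citing Spielman and Teng (2004), they conjecture that the search behaves like the simplex method, exponential in the worst case and polynomial in practice. They also expect it to adapt quickly to new forecasts.

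The analogy does not prove any of this. The polynomial smoothed bounds for the simplex method concern the shadow vertex rule, whereas SIMS uses a greedy rule in the style of Dantzig.

Our contributions are threefold. They concern SIMS with exact solution of each restricted problem (Algorithm 1). The upper bounds assume randomly perturbed coefficients and cover two classes of markets, *balanced* and *dense exponential* (Definitions 1 and 2). The second class contains RLW's scalability experiments.

1. From any start, SIMS finds an exact optimum in an expected number of iterations linear in $M$, with polynomial dependence on the other parameters (Theorem 1). Individual supplies may differ by arbitrary factors. The order $M$ is optimal.
2. From a start with premium at most $\varepsilon$, the expected number is $O(\varepsilon M+\log^2M)$, again up to a polynomial in the other parameters (Theorem 2). A small forecast revision produces such a start.
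3. From a prescribed start, SIMS can take $2^{\Omega(N)}$ iterations with $M=N$. In balanced markets, a power of the inverse noise level and a power of the imbalance between agents are both unavoidable (Theorem 3).

The main idea is that SIMS always admits the highest bidder for the selected good. It can return to that good only after marginal values have moved, and under risk aversion such movement must be accompanied by a gain in total value. At premium $r$, each return earns order $r^2$. Under perturbation, the expected value that remains to be earned is also of order $r^2$, and only about $rM$ goods are still in dispute. Summing over dyadic values of $r$ gives the bounds.

Section 2 reviews related work and Section 3 states the model. Section 4 develops the three estimates that Section 5 turns into complexity bounds. Section 6 discusses advertising, and Section 7 concludes. All proofs are in the Appendix.

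## 2 Research Background

NAS is a concave generalized flow problem, for which Végh (2014) gives a scaling algorithm that reaches any prescribed accuracy in polynomial time. Logarithmic valuations give the linear Fisher market, which Orlin (2010) solves in strongly polynomial time. These results do not bound the behavior of SIMS. Closer in form are the finite method of Washburn (1995) for the same constraints and the network simplex method of Agazzotti et al. (2026) for unbalanced transport. We know of no earlier polynomial iteration bound for SIMS.

A second stream is the smoothed analysis of pivoting, begun by Spielman and Teng (2004) and sharpened by Bach and Huiberts (2025). Its perturbations make the constraint matrix dense. Bach et al. (2025) observe that Bland's rule remains exponential under multiplicative perturbations that preserve zeros, which is the kind of perturbation used here. For flows with perturbed costs, Brunsch et al. (2015) prove a polynomial bound for successive shortest paths. Cornelissen and Manthey (2015) prove a lower bound for the greedy network simplex method and pose the upper bound as an open problem.

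SIMS is also related to the active-set method of Wolfe (1976). That method has polynomial approximation guarantees (Chakrabarty et al., 2014), takes exponential time in the worst case (De Loera et al., 2020), and can simulate simplex runs (Disser and Mosis, 2026). The condition measures behind its known linear convergence rates can remain exponentially small after smoothing (Rademacher and Shu, 2020). Our analysis does not use them.

We borrow several ideas. The bounded-density model follows Beier and Vöcking (2006). Comparing one coefficient with a threshold determined by all the others is the isolation argument of Mulmuley et al. (1987), also used by Beier and Vöcking. Blum and Dunagan (2002) combine a convergence rate with a smoothed margin to obtain finite termination. Our price stability lemma is in the spirit of the proximity results of Tardos (1985). The lower bound uses a binary counter in the tradition of Klee and Minty (1972) and Zadeh (1973), and is robust in the sense of Christ and Yannakakis (2023).

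## 3 Problem Formulation

There are $N\ge2$ agents and $M$ goods with supplies $\omega_m>0$. An *entry* is a pair $(i,m)$ with coefficient $\alpha_{im}>0$. The set $E$ of entries meets every agent and every good. Since valuations are increasing, all supply is allocated:

$$
\text{(NAS)}\qquad \max_{x\ge0}\ W(x)=\sum_iQ_i(u_i),\qquad u_i=\sum_m\alpha_{im}x_{im},\qquad \sum_ix_{im}=\omega_m .
$$

Each $Q_i$ is twice continuously differentiable on $(0,\infty)$ with $Q_i'>0>Q_i''$. Values at zero are limits, and $Q_i(0)=-\infty$ is allowed.

Write $\beta_i=Q_i'(u_i)$. Agent $i$'s *bid* for good $m$ is $\alpha_{im}\beta_i$, and she *holds* $m$ if $x_{im}>0$. We identify an indicator matrix with its set $F$ of permitted entries. It is *admissible* if it supports an allocation of finite value. It is *regular* if its bipartite graph is a forest.

An allocation with finite marginal values is optimal on $F$ exactly when every holder of a good bids highest for it among the entries of $F$. The holders' common bid is the *price* $p_m$. By strict concavity, the optimal $u$, $\beta$, and $p$ on $F$ are unique. Some optimum has regular support, because money can be shifted around any cycle of the support without changing $u$ (RLW, Theorem 3).

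A *state* is an allocation of finite value that has regular support and is optimal on that support. At a state, the logarithmic *premium* of an entry and the largest premium are

$$
\pi_{im}=\log\frac{\alpha_{im}\beta_i}{p_m},\qquad \pi(x)=\max_{(i,m)\in E}\pi_{im}.
$$

A state solves NAS if and only if $\pi(x)=0$.

> **Algorithm 1: SIMS.** Start from any state $x^0$. While $\pi(x^t)>0$:
>
> 1. Select an entry $(i,m)$ of highest premium, breaking ties arbitrarily.
> 2. Let $x^{t+1}$ be an optimum on $\operatorname{supp}(x^t)\cup\{(i,m)\}$ with regular support.

Each iteration strictly increases $W$. Hence $x^{t+1}_{im}>0$, and no support repeats. RLW's implementation approximates Step 2 by deleting all negative entries of a trial solution at once. We do not analyze that shortcut. Section 5.4 shows that the exact step needs only $O(N^2)$ single-good problems.

Define agent $i$'s *risk tolerance*, in units of money, as $\tau_i=(Q_i')^2/(-Q_i'')$.

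**Definition 1. (Market Classes)** A market is *balanced* with parameter $\kappa$ if, after multiplying all valuations by a common constant, $1\le\tau_i(u)\le\kappa$ for all $i$ and $u>0$. We use this normalization and put $L=N+\kappa$.

A market is *dense exponential* with parameter $R$ if $Q_i(u)=v_i(1-e^{-u})$, with arbitrary $v_i>0$, and $1/R\le\alpha_{im}\le1$ for every pair. We put $\Omega=\sum_m\omega_m$ and $L=N+R+\Omega$.

**Definition 2. (Smooth Coefficients)** Fix the valuations, the supplies, and $E$. Random coefficients are *$\phi$-smooth*, where $\phi\ge1$, if each $a_{im}=\log\alpha_{im}$ has density at most $\phi$ conditional on all the others. In the dense exponential case, they must lie in $[1/R,1]$ almost surely.

**Example 1.** For $Q_i(u)=w_i\log(c_i+u)$ with $c_i\ge0$, we have $\tau_i=w_i$. Such markets, including Fisher markets, are balanced with $\kappa=\max w_i/\min w_i$, for any $E$ and any supplies. More generally, it suffices to bound $\tau_i$ up to the largest attainable utility, since $1/Q_i'$ can be extended linearly beyond it.

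RLW's scalability experiments use exponential valuations and coefficients uniform on $[0.1,1.1]$. After a change of units, $R=11$ and $\phi=1.1$. Supplies there are scaled down as $M$ grows, so $L$ stays bounded.

| Symbol | Meaning |
|---|---|
| $y_i=\log\beta_i$ | logarithmic marginal value |
| $p_m$, $P_m$ | price of good $m$, and its highest bid over all of $E$ |
| $\rho(x)=\min\{1,\pi(x)\}$ | capped premium |
| $\pi_0=\pi(x^0)$ | initial premium |
| $x^*,y^*,p^*$ | an optimum of NAS and its associated quantities |

*Table 1: Further notation. All vector norms are maximum norms. Constants in $O(\cdot)$ are absolute unless stated otherwise.*

## 4 Theory

Throughout this section the market is balanced or dense exponential. We measure progress by a *score* $\Psi$. In a balanced market, $\Psi=W$. In a dense exponential market, $W=\sum_iv_i-\Phi$ with $\Phi=\sum_i\beta_i$, and we put $\Psi=-6NR\log\Phi$. In both cases $\Psi$ is concave in $x$ and is an increasing function of $W$. Its maximum is $\Psi^*$.

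### 4.1 Premium and Price Stability

Call an entry $(i,m)$ *removable* if $E\setminus\{(i,m)\}$ is admissible. A superscript $-im$ refers to the optimum without that entry. Its premium at that optimum is

$$
\Delta_{im}=a_{im}+y_i^{-im}-\log p_m^{-im}.
$$

The last two terms do not depend on $a_{im}$.

**Proposition 1.** *Let $x$ be a state with $\pi(x)\le r$, where $r>0$.*

*(a) $\|y-y^*\|\le Lr$.*

*(b) $\Psi^*-\Psi(x)\le L^3r$. In a dense exponential market, also $\Psi^*-\Psi(x)\le L^3$.*

*(c) If $(i,m)$ has positive premium at $x$, then it is removable, $|\Delta_{im}|\le3Lr$, and $P_m(x)\le e^{(L+1)r}p_m^{-im}$.*

The intuition is that $x$ becomes optimal once its unused coefficients are lowered slightly. It stays optimal when one of those entries is deleted altogether.

### 4.2 Progress of the Search

One iteration may gain arbitrarily little, because the selected good may have a tiny supply. Selecting a good for a second time, however, certifies a definite gain.

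**Proposition 2.** *Let $t_1<t_2$ and $\rho=\rho(x^{t_2})$. Suppose that either (i) iterations $t_1$ and $t_2$ select entries of the same good, or (ii) $\rho(x^{t_1})<\rho/2$. Then*

$$
\Psi(x^{t_2})-\Psi(x^{t_1})\ge\rho^2/384 .
$$

The bound depends neither on the supply of the good nor on $t_2-t_1$. This is what makes the final count linear in $M$.

### 4.3 Perturbation and Near Ties

Let $G(r)$ be the largest value of $\Psi^*-\Psi(x)$ over all states with $\pi(x)\le r$. Call an entry *$r$-tight* if $\alpha_{im}\beta_i^*\ge e^{-3Lr}p_m^*$. Let $K(r)$ count the $r$-tight entries whose good has at least two $r$-tight entries.

**Proposition 3.** *Suppose the coefficients are $\phi$-smooth and $0<r\le1/2$.*

*(a) $\mathbb E\,G(r)\le36\phi L^5r^2$.*

*(b) The probability that some state has $0<\pi(x)\le r$ is at most $6\phi LNMr$.*

*(c) For every integer $h\ge1$, $\ \Pr[K(r)>N^2h]\le N^2M\,(17\phi LMr/h)^h$.*

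These quantities depend only on the market and not on the run. The start and the tie-breaking may therefore be chosen after the coefficients are drawn.

## 5 The Complexity of SIMS

### 5.1 Arbitrary Starts

The first two propositions already bound the work needed for an approximate solution, without any randomness.

**Proposition 4.** *In a balanced or dense exponential market, for $0<\varepsilon\le1$, at most $O(L^3M(\pi_0+1/\varepsilon))$ iterations have premium greater than $\varepsilon$.*

Our main result bounds the work needed for an exact solution.

**Theorem 1. (Linear Smoothed Complexity)** *In a balanced or dense exponential market with $\phi$-smooth coefficients, the number $T$ of iterations of Algorithm 1 satisfies*

$$
\mathbb E\,T=O\big(\phi L^6M+\phi L^{11}\log^2(2\phi M)+L^3M\,\mathbb E\,\pi_0\big).
$$

*The start may depend on the coefficients. In a dense exponential market the last term can be omitted.*

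The order $M$ cannot be improved for arbitrary starts. Each iteration admits one entry, so a start that shares no entry with the optimum needs at least $M$ iterations.

### 5.2 Warm Starts

**Theorem 2. (Reoptimization)** *Under the assumptions of Theorem 1, fix $0<\varepsilon\le1/4$. Let $T(\varepsilon)$ be the length of the longest run from any state with premium at most $\varepsilon$. Then*

$$
\mathbb E\,T(\varepsilon)=O\big(\phi^2L^8\varepsilon M+\phi L^{11}\log^2(2\phi M)\big).
$$

The next result connects this bound to forecast revisions.

**Proposition 5.** *Let $x$ be an optimal state for supplies $\omega$, with prices $p$. Let $x'$ be the optimum on $\operatorname{supp}(x)$ for new positive supplies $\omega'$.*

*(a) In a balanced market, if $\xi=\sum_mp_m|\omega_m'-\omega_m|\le1/2$, then $\pi(x')\le4\xi$.*

*(b) In a dense exponential market, $\pi(x')\le2R\sum_m|\omega'_m-\omega_m|$.*

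### 5.3 Exponential Runs

**Theorem 3. (Lower Bounds)** *Fix a twice continuously differentiable $Q$ with $Q'>0>Q''$. There is a constant $c=c(Q)>0$ such that, for each $n\ge1$ and each case below, there exist a market and a regular starting matrix with the following properties. The market has $N=M=6n+2$, valuations $w_iQ(u/w_i)$, and nominal coefficients in $[1/2,2]$. Whenever every $a_{im}$ is within $\sigma$ of its nominal value, Algorithm 1 makes at least $6(2^n-1)$ iterations from the optimum on that matrix.*

*(a) $\max w_i/\min w_i=100^n$ and $\sigma=c/N^2$.*

*(b) All $w_i$ are equal and $\sigma=c\,100^{-n}/N^3$.*

Take $Q=\log$ and uniform perturbations. Case (a) has $\phi=O(N^2)$ and $\kappa=100^n$. Case (b) has $\kappa=1$ and $\phi=2^{O(n)}$. So in Theorem 1, neither $\kappa$ nor $\phi$ can be replaced by its logarithm, even at the cost of larger polynomial factors. Case (b) with $Q(u)=1-e^{-u}$ gives an exponential worst case for RLW's own valuation family.

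The construction is a binary counter in which less significant bits belong to smaller agents. Each bit changes through a sequence of pivots whose first premium is discounted. The discounts give the smaller agents priority, and they need only decrease linearly along the counter. This is why the order of pivots survives perturbation.

### 5.4 Work per Iteration

**Proposition 6.** *After $O(N(M+N))$ preprocessing, an iteration can be carried out with $O(N^2)$ single-good problems and $\operatorname{poly}(N)+O(N^2\log(2M))$ arithmetic operations and evaluations of $Q_i$ and $Q_i'$.*

For fixed $L$ and $\phi$ and bounded $\mathbb E\,\pi_0$, Theorem 1 therefore gives an exact optimum with $O(M)$ single-good problems and $O(M\log M)$ other operations in expectation.

## 6 Implications for Online Display Advertising

### 6.1 Implications for Segmentation

Fine targeting creates many rare audience categories. Under the assumptions of Theorem 1, their small size causes no additional difficulty, since the bound counts each category once regardless of its supply. Theorem 3 points to a different source of difficulty, namely campaigns of very different sizes.

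### 6.2 Implications for Scheduling

RLW suggest restarting SIMS from the current matrix when a forecast changes. Suppose the assumptions of Theorem 1 hold, the forecasts are independent of the perturbation, and a revision has size $O(1/M)$ in the sense of Proposition 5. Then, for fixed $L$ and $\phi$, exact optimality is restored in $O(\log^2M)$ expected iterations. If the search must stop early, Proposition 1 converts the current premium into a bound on the error in marginal values.

## 7 Conclusion

With exact restricted solves, SIMS is exponential in the worst case. In balanced and dense exponential markets, its smoothed iteration count is linear in the number of goods, and it is smaller still after a small revision. Some restriction on the market is necessary, since perturbation alone does not give a polynomial bound.

Several questions remain. We have not optimized the powers of $L$, and they are too large to predict observed running times. Sparse markets with exponential valuations are covered only through $\kappa$, which may be large. Our lower bound uses a prescribed start and a growing number of agents, so the worst case under RLW's initialization, or with $N$ fixed, is open. The behavior of their deletion shortcut is open as well.

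# Appendix

## A Technical Results and Proofs

### A.1 Properties of the Valuations

Consider two utility levels $u,u'$ of one agent, and let $J$ be the interval between the corresponding $y$ and $y'$. Since $(1/Q')'=1/\tau$, the substitution $z=\log Q'(u)$ gives

$$
|u'-u|=\int_J\tau e^{-z}\,dz,\qquad Q(u')-Q(u)-\beta'(u'-u)=\int_J\tau\,|1-e^{y'-z}|\,dz. \tag{1}
$$

In a balanced market, $1/Q'$ is positive and has slope in $[1/\kappa,1]$. Hence

$$
\beta u\le\kappa,\qquad \beta\,|u'-u|\ge|\beta/\beta'-1|. \tag{2}
$$

There we also have $|Q(u')-Q(u)|\ge|y'-y|$, so allocations of finite value have finite marginal values.

Relative risk aversion equals $\beta u/\tau\le\kappa$ in a balanced market and $u\le\Omega$ in a dense exponential one. In both cases, on the attainable range,

$$
-uQ''(u)/Q'(u)\le L-N. \tag{3}
$$

We repeatedly use the identity $\beta_iu_i=\sum_mp_mx_{im}$, which holds at every restricted optimum.

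### A.2 Price Stability

**Lemma 1.** *Let $F$ be admissible and $e^{-r}\alpha\le\alpha'\le\alpha$ on $F$, where $r>0$. The optima $x,x'$ on $F$ for $\alpha,\alpha'$ satisfy $\|y-y'\|\le Lr$.*

*Proof.* Put $z=y-y'$. Suppose $i$ holds $m$ in $x'$ and $j$ holds $m$ in $x$. Then $a'_{im}+y'_i\ge a'_{jm}+y'_j$ and $a_{jm}+y_j\ge a_{im}+y_i$. Adding these gives

$$
z_i-z_j\le r. \tag{4}
$$

Suppose $\max z>Lr$. List the agents by decreasing $z$. Let $S$ consist of those before the first gap greater than $r$, or of all agents if there is no such gap. Then $z_i>0$, and so $u_i<u_i'$, throughout $S$. Let $\Gamma$ be the set of goods with a holder in $S$ under $x'$. By (4), $S$ holds these goods entirely under $x$. Thus

$$
\sum_S\beta_iu_i'\le\sum_\Gamma p_m\omega_m\le\sum_S\beta_iu_i,
$$

a contradiction.

Suppose $\min z<-Lr$, and form $S$ in the same way from the bottom of the list. Then $z_i<-(L-N)r$ throughout $S$. Let $\Gamma$ be the set of goods with a holder in $S$ under $x$. By (4), $S$ holds them entirely under $x'$. Thus

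$$
\sum_S\beta_i'u_i\le e^r\sum_\Gamma p'_m\omega_m\le e^r\sum_S\beta'_iu_i'.
$$

Some $i\in S$ therefore has $u_i'<u_i\le e^ru_i'$. Integrating (3) gives $-z_i\le(L-N)r$, a contradiction. ∎

**Proof of Proposition 1.** Multiply all coefficients outside the support of $x$ by $e^{-r}$, obtaining $\alpha'$. Then $x$ is optimal on $E$ for $\alpha'$, and Lemma 1 gives (a).

If $(i,m)$ has positive premium, it is outside the support. So it is removable, and $x$ is optimal for $\alpha'$ on $E\setminus\{(i,m)\}$. Lemma 1 gives $\|y-y^{-im}\|\le Lr$. Let $b=\max_{j\ne i}\alpha_{jm}\beta_j$. Then $|\log b-\log p_m^{-im}|\le Lr$. Moreover $b$, $\alpha_{im}\beta_i$, and $P_m$ all lie in $[p_m,e^rp_m]$. Hence $|\Delta_{im}|\le(2L+1)r$ and $P_m\le e^{(L+1)r}p_m^{-im}$, proving (c).

For (b) in a balanced market, (2) gives $Q_i(u)-Q_i(e^{-r}u)\le\kappa r$. Evaluating $x^*$ under $\alpha'$ shows that $W(x)\ge W(x^*)-N\kappa r$.

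In either class, $\partial\Psi/\partial x_{im}=\chi\alpha_{im}\beta_i$, where $\chi=1$ or $\chi=6NR/\Phi$ respectively. Let $C(x)$ be the set of goods with an entry of positive premium. Concavity gives

$$
\Psi^*-\Psi(x)\le\chi\sum_m(P_m-p_m)\omega_m\le\chi\min\{1,r\}\sum_{m\in C(x)}P_m\omega_m. \tag{5}
$$

In a dense exponential market, $P_m\le\Phi$ and $6NR\Omega\le L^3$. This completes (b). ∎

### A.3 Progress of the Search

**Lemma 2.** *Let $x$ be a state with support $F$.*

*(a) If an iteration selects $(i,m)$ and produces $x'$, then every agent $j$ satisfies*

$$\max\{\beta_j,\beta_j'\}\,|u_j'-u_j|\le\alpha_{im}\omega_m\max\{\beta_i,\beta_i'\}.$$

*(b) If $x'$ is optimal on $F$ for positive supplies $\omega'$, then $\beta_j|u_j'-u_j|\le\sum_lp_l|\omega_l'-\omega_l|$ for every $j$.*

*Proof.* Let $S^+=\{j:\beta_j'>\beta_j\}$ and $S^-=\{j:\beta'_j<\beta_j\}$. Utilities fall on $S^+$, rise on $S^-$, and are unchanged elsewhere. Every $(j,l)\in F$ satisfies $\alpha_{jl}\beta_j=p_l$ and $\alpha_{jl}\beta'_j\le p_l'$.

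Let $\Gamma^+$ be the goods with a holder in $S^+$ under $x$. They have $p_l'>p_l$. So anyone who holds one of them under $x'$ through an entry of $F$ belongs to $S^+$.

Let $\Gamma^-$ be the goods that some member of $S^-$ holds under $x'$ through an entry of $F$. They have $p'_l<p_l$. So all their holders under $x$ belong to $S^-$.

In case (a), these facts give

$$
\sum_{S^+}\beta'_ju_j\le\sum_{\Gamma^+}p'_l\omega_l\le\sum_{S^+}\beta'_ju'_j+\alpha_{im}\beta_i'\omega_m,
$$

$$
\sum_{S^-}\beta_ju'_j-\alpha_{im}\beta_i\omega_m\le\sum_{\Gamma^-}p_l\omega_l\le\sum_{S^-}\beta_ju_j .
$$

In case (b), they give

$$
\sum_{S^+}\beta_j(u_j-u_j')\le\sum_{\Gamma^+}p_l(\omega_l-\omega_l'),\qquad \sum_{S^-}\beta_j(u_j'-u_j)\le\sum_{\Gamma^-}p_l(\omega_l'-\omega_l).
$$

Within each of $S^+$ and $S^-$, all utility changes have the same sign. The claims follow. ∎

To treat both market classes together, we ignore movement in very small marginal values. A stretch of consecutive states has *floor* $(f,\tau_0)$, where $f\ge0$ and $\tau_0>0$, if:

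- $\tau_j(u)\ge\tau_0$ whenever $Q_j'(u)\ge f$;
- $\alpha_{jm}f\le P_m/e$ for every entry and every state in the stretch.

Put $\hat y_j=\log\max\{\beta_j,f\}$. The *movement* of an iteration is $d=\|\hat y'-\hat y\|$. The *shortfall* of an entry is

$$
s_{jm}=\min\Big\{1,\log\frac{P_m}{\alpha_{jm}\beta_j}\Big\}=\min\Big\{1,\ \max_k(a_{km}+\hat y_k)-a_{jm}-\hat y_j\Big\}.
$$

The equality follows from the second floor condition. So an iteration changes each shortfall by at most $2d$.

The capped premium $\rho(x)$ is the largest shortfall on the support of $x$. The selected entry has shortfall zero. Consequently,

$$
\rho(x')\le\rho(x)+2d. \tag{6}
$$

**Lemma 3.** *Within a stretch with floor $(f,\tau_0)$, an iteration from $x$ to $x'$ satisfies*

$$
W(x')-W(x)\ge\tau_0\min\{d,d^2\}/3\qquad\text{and}\qquad W(x')-W(x)\ge\tau_0\,\rho(x)\,d/24 .
$$

*Proof.* Let $F$ be the support of $x$, let $(i,m)$ be selected, and put $\rho=\rho(x)$. We have

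$$
W(x')-W(x)=\sum_j\big[Q_j(u_j')-Q_j(u_j)-\beta_j'(u_j'-u_j)\big]+\sum_{(j,l)\in F}(p_l'-\alpha_{jl}\beta'_j)\,x_{jl}, \tag{7}
$$

and every term is nonnegative.

Choose an agent $k$ with $|\hat y_k'-\hat y_k|=d$. Restrict the integrals (1) to $z\ge\log f$, which leaves an interval of length $d$. The first integral gives

$$
\max\{\beta_k,\beta_k'\}\,|u_k'-u_k|\ge\tau_0d. \tag{8}
$$

The second shows that her term in the first sum of (7) is at least $\tau_0\int_0^d(1-e^{-z})\,dz\ge\tau_0\min\{d,d^2\}/3$. This proves the first claim, and also the second when $d\ge\rho/8$.

Now let $d<\rho/8$. At $x'$, the entry $(i,m)$ has shortfall at most $2d<1$. Every former holder $j$ of $m$ has shortfall at least $\rho-2d$. Since $p'_m=\alpha_{im}\beta_i'$, it follows that $\alpha_{jm}\beta'_j\le e^{-\rho/2}p'_m$. The second sum in (7) is therefore at least

$$
(1-e^{-\rho/2})\,p'_m\omega_m\ge0.39\,\rho\,\alpha_{im}\beta_i'\omega_m .
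$$

Agent $i$ has shortfall below one at both states, so $\beta_i,\beta_i'>f$. Hence $\beta_i'\ge e^{-1/8}\max\{\beta_i,\beta_i'\}$. Lemma 2(a) and (8) now bound the gain below by $0.39e^{-1/8}\rho\tau_0d$, which suffices. ∎

**Proof of Proposition 2.** First suppose the stretch from $t_1$ to $t_2$ has a floor. Write $\rho_t=\rho(x^t)$, and let $d_t$ be the movement of iteration $t$. We show that $W$ increases by at least $\tau_0\rho^2/384$.

Suppose some $t\in[t_1,t_2)$ has $\rho_t<\rho/2$, as is the case under (ii). Take the last such $t$. By (6), $d_t+\dots+d_{t_2-1}\ge\rho/4$. If $d_t\ge\rho/8$, the first bound of Lemma 3 gives a gain of at least $\tau_0\rho^2/192$. Otherwise the later iterations move at least $\rho/8$ in total, and each has capped premium at least $\rho/2$. The second bound gives $\tau_0\rho^2/384$.

In the remaining case, (i) holds and every $\rho_t\ge\rho/2$. Let $m$ be the good selected at $t_2$. Let $t\ge t_1$ be its last earlier selection, with entry $(i,m)$. A holder $j$ of $m$ at $x^{t_2}$ also holds $m$ at $x^{t+1}$, as does $i$. Therefore

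$$
s_{jm}(x^{t+1})=s_{im}(x^{t+1})\le2d_t,\qquad \rho=s_{jm}(x^{t_2})\le2(d_t+\dots+d_{t_2-1}).
$$

Lemma 3 gives a gain of at least $\tau_0\rho^2/96$.

It remains to supply the floor. In a balanced market, use $(0,1)$.

In a dense exponential market, let $\Phi_1=\Phi(x^{t_1})$. If $\Phi(x^{t_2})<\Phi_1/2$, the score rises by at least $6NR\log2$, and we are done. Otherwise $P_m\ge\Phi_1/(2NR)$ throughout the stretch. Since $\tau_j=\beta_j$ and $\alpha\le1$, we may use $f=\tau_0=\Phi_1/(6NR)$. The score then rises by at least $6NR\,(\Phi_1-\Phi(x^{t_2}))/\Phi_1\ge\rho^2/384$. ∎

### A.4 Perturbation Estimates

**Lemma 4.** *In a balanced market, $\sum p_m^{-im}\omega_m\le2N^2\kappa^2$, where the sum runs over all removable entries.*

*Proof.* Fix a removable $(i,m)$, and let primes denote the optimum without it. Let $S=\{j\ne i:\beta^*_j<\beta'_j\}$. Let $\Gamma$ be the goods with a holder in $S$ under $x^*$. Each $l\in\Gamma$ has $p_l^*<p_l'$. So every holder $k$ of $l$ under $x'$ has $\beta_k^*<\beta'_k$, and belongs to $S\cup\{i\}$. By (2),

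$$
\sum_S\beta_j'u_j^*\le\sum_\Gamma p'_l\omega_l\le\sum_S\beta'_ju_j'+\kappa .
$$

Using (2) again, $\beta_j'\le(1+\kappa)\beta_j^*$ for every $j\ne i$. Thus $p_m^{-im}\le2\kappa p_m^*$. Each good has at most $N$ entries, and $\sum_mp_m^*\omega_m=\sum_j\beta_j^*u_j^*\le N\kappa$. ∎

**Proof of Proposition 3.** For a removable entry, let $\mathcal E_{im}$ be the event $|\Delta_{im}|\le3Lr$. Conditioning on all other coefficients fixes $y^{-im}$ and $p^{-im}$. The conditional probability of $\mathcal E_{im}$ is then at most $6\phi Lr$. Proposition 1(c) and a union bound give (b).

For (a) in a dense exponential market, (5) and Proposition 1(c) give

$$
G(r)\le6NRr\sum_{(i,m)}\omega_m\mathbf 1[\mathcal E_{im}].
$$

The expectation is at most $36\phi LN^2R\Omega r^2$.

In a balanced market with $r\le1/(3L)$, we have $e^{(L+1)r}\le2$. The same two results give

$$
G(r)\le2r\sum_{(i,m)\text{ removable}}p_m^{-im}\omega_m\mathbf 1[\mathcal E_{im}].
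$$

Condition separately in each term and apply Lemma 4. The expectation is at most $24\phi LN^2\kappa^2r^2$. For $r>1/(3L)$, Proposition 1(b) gives $G(r)\le3L^4r^2$. This proves (a).

For (c), suppose $K(r)>N^2h$. Then some two agents $i,j$ both have $r$-tight entries on at least $h+1$ common goods. For these goods, $a_{im}-a_{jm}$ is within $3Lr$ of $y_j^*-y_i^*$. So there is a good $m_0$, together with $h$ other goods, such that each of the others has

$$
0\le(a_{im}-a_{jm})-(a_{im_0}-a_{jm_0})\le6Lr .
$$

For fixed agents and goods, each of these $h$ events involves a variable $a_{im}$ that appears in none of the others. Successive conditioning bounds their joint probability by $(6\phi Lr)^h$. There are at most $N^2M\binom Mh\le N^2M(eM/h)^h$ choices, and $6e<17$. ∎

### A.5 Counting the Iterations

For $r\in\{1,\frac12,\frac14,\dots\}$, an iteration has *scale* $r$ if its capped premium lies in $(r/2,r]$. Let $n(r)$ count these iterations. They need not be consecutive. Let $G_0=\Psi^*-\Psi(x^0)$. Put $k(1)=M$, and $k(r)=\min\{M,K(r)\}$ for $r\le1/2$.

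**Lemma 5.** *Every run satisfies $n(1)\le M(1+3072\,G_0)$. For $r\le1/2$,*

$$
n(r)\le k(r)\big(1+3072\,G(r)/r^2\big)\qquad\text{and}\qquad n(r)\le2^{K(r)}. \tag{9}
$$

*For every scale $r\ge4\pi_0$,*

$$
n(r)\le4608\,k(r)\,G_0/r^2. \tag{10}
$$

*Proof.* Consider an iteration of scale $r\le1/2$. The selected entry and all support entries bid at least $e^{-r}P_m$ for their goods. By Proposition 1(a), they are all $r$-tight. So the selected good has at least two $r$-tight entries, and a good with only one has a fixed holder. Since supports do not repeat, $n(r)\le2^{K(r)}$. Moreover, at every scale, at most $k(r)$ different goods are selected.

We may assume $n(r)>0$, so that $k(r)\ge1$. Let $g$ be the value of $\Psi^*-\Psi$ at the first iteration of scale $r$. Then $g\le G_0$, and $g\le G(r)$ if $r\le1/2$.

Group the iterations of scale $r$, in order, into blocks of size $k(r)+1$. Each complete block selects some good twice. By Proposition 2(i), the score rises by at least $r^2/1536$ over its time span. These spans are disjoint, so there are at most $1536g/r^2$ complete blocks. Hence $n(r)\le k(r)(1+3072g/r^2)$.

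If $r\ge4\pi_0$, apply Proposition 2(ii) from $x^0$ to the first iteration of scale $r$. It gives $1\le1536\,G_0/r^2$, and (10) follows. ∎

Together with Proposition 1(b), Lemma 5 gives the deterministic bounds

$$
n(1)=O\big(M(1+L^3\pi_0)\big),\qquad n(r)=O(L^3M/r)\quad(r\le1/2). \tag{11}
$$

In a dense exponential market, also $n(1)=O(L^3M)$.

**Proof of Proposition 4.** Sum (11) over the scales $r\ge\varepsilon$. ∎

**Proof of Theorem 1.** Put

$$
X=\phi LM,\qquad r_1=2^{-3N^2}X^{-4},\qquad \ell=\log_2(1/r_1)=O\big(L^2\log(2\phi M)\big).
$$

*Scales below $r_1$.* Proposition 3(c) with $h=3$, together with (11), shows that the event $K(r)>3N^2$ contributes $O(X^8r^2)$ to $\mathbb E\,n(r)$. Outside that event, $n(r)\le2^{3N^2}$. By Proposition 3(b), $n(r)$ is nonzero with probability at most $6X^2r$. Therefore

$$
\sum_{r<r_1}\mathbb E\,n(r)=O\big(X^8r_1^2+2^{3N^2}X^2r_1\big)=O(1).
$$

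*Scales $r_1\le r\le1/2$.* Choose

$$
h=\big\lceil34Xr+2\log_2(NM/r)\big\rceil=O(Xr+\ell).
$$

By Proposition 3(c), the event $K(r)>N^2h$ has probability at most $N^2M2^{-h}\le r^2/M$. By (11), it contributes $O(L^3r)$. Outside that event, $k(r)\le N^2h$. So (9) and Proposition 3(a) give

$$
\mathbb E\,n(r)=O\big(\phi^2L^8Mr+\phi L^7\ell\big). \tag{12}
$$

Sum (12) over $r_1\le r\le1/(\phi L^3)$. There are at most $\ell$ such scales, and the total is $O(\phi L^5M+\phi L^7\ell^2)$. By (11), the remaining scales up to $1/2$ contribute $O(\phi L^6M)$. Adding $\mathbb E\,n(1)$ proves the theorem. ∎

**Proof of Theorem 2.** Now $\pi_0\le\varepsilon$, so $G_0\le G(\varepsilon)$. With this substitution, all the bounds on $n(r)$ used below depend only on the market. They therefore apply to the longest run.

Scales below $r_1$ contribute $O(1)$, as before. By (12), the scales $r_1\le r<4\varepsilon$ contribute $O(\phi^2L^8\varepsilon M+\phi L^7\ell^2)$.

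For $\max\{r_1,4\varepsilon\}\le r\le1/2$, repeat the derivation of (12) using (10) and $\mathbb E\,G(\varepsilon)\le36\phi L^5\varepsilon^2$. This gives

$$
\mathbb E\,n(r)=O\Big(\big(\phi^2L^8Mr+\phi L^7\ell\big)\frac{\varepsilon^2}{r^2}+L^3r\Big).
$$

These terms sum to $O(\phi^2L^8\varepsilon M+\phi L^7\ell)$. Finally, (10) and Proposition 1(b) give $n(1)=O(L^3\varepsilon M)$. ∎

**Proof of Proposition 5.** Every holder under $x'$ was a highest bidder under $x$. Hence $\pi(x')\le2\|y'-y\|$.

In a balanced market, Lemma 2(b) and (2) give $1-e^{-|y_j'-y_j|}\le\xi$, so $|y_j'-y_j|\le2\xi$.

In a dense exponential market, $|y_j'-y_j|=|u_j'-u_j|$. This is zero for agents who hold nothing under $x$. Every other agent is a highest bidder for some good, so $\beta_j\ge\max_k\beta_k/R\ge p_l/R$ for all $l$. Lemma 2(b) completes the proof. ∎

### A.6 The Lower Bound

We first build a counter in a directed network, and then realize it as a market.

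**The network.** Put $D=2n+1$, $q_k=n+1-k$, and $\mu_k=100^{-k}$. Level $0$ has nodes $A_0$ and $B_0$, with net demands $-1$ and $1$. They are joined by an arc $A_0\to B_0$ of cost $D$.

Each level $k=1,\dots,n$ has two *gates*, with output nodes $A_k$ and $B_k$. Both gates have inputs $A_{k-1}$ and $B_{k-1}$.

In the gate with output $g=A_k$, the node $g$ has net demand $3\mu_k$. For each input $v$ there is a relay node $t$ with net demand $-\mu_k$. The arcs $v\to t$ and $t\to g$ have cost $0$, and the arc $t\to v$ has cost $-q_k$.

The gate with output $B_k$ has its own two relays. It is obtained by reversing all these arcs and negating all these demands. Altogether there are $N=6n+2$ nodes, and their net demands $b_v$ sum to zero.

A spanning tree determines potentials $\theta$ by $\theta(A_0)=0$ and $\theta(\text{head})=\theta(\text{tail})+\text{cost}$ on its arcs. The *violation* of an arc is $\theta(\text{head})-\theta(\text{tail})-\text{cost}$.

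Our trees contain $A_0\to B_0$ and three arcs from each gate. Table 2 lists the four positions of gate $A_k$, with inputs $v,v'$, corresponding relays $t,t'$, $q=q_k$, and $\gamma=\theta(v)-\theta(v')$. The same table holds for $B_k$, with arcs reversed and $\gamma=\theta(v')-\theta(v)$.

| Position | Tree arcs (flow in units of $\mu_k$) | $\theta(g)$ | Violations of the other arcs |
|---|---|---|---|
| 0 | $v\to t$ (2), $t\to g$ (3), $t'\to v'$ (1) | $\theta(v)$ | $t'\to g$: $\gamma-q$; $v'\to t'$: $q$; $t\to v$: $q$ |
| 1 | $v\to t$ (1), $t\to g$ (2), $t'\to g$ (1) | $\theta(v)$ | $v'\to t'$: $\gamma$; $t'\to v'$: $q-\gamma$; $t\to v$: $q$ |
| 2 | $v'\to t'$ (1), $t'\to g$ (2), $t\to g$ (1) | $\theta(v')$ | $t\to v$: $\gamma+q$; $v\to t$: $-\gamma$; $t'\to v'$: $q$ |
| 3 | $v'\to t'$ (2), $t'\to g$ (3), $t\to v$ (1) | $\theta(v')$ | $t\to g$: $-\gamma-q$; $v\to t$: $q$; $t'\to v'$: $q$ |

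*Table 2: Positions of a gate. It "rests on $v$" in position 0 and "rests on $v'$" in position 3.*

The listed flows ignore the deeper levels, whose absolute demands total at most $10\mu_k/99$. So in each of these trees, every tree arc of level $k\ge0$ carries between $0.89\mu_k$ and $3.11\mu_k$. Every output has potential $0$ or $D$, and $|\theta|\le3n+1$ everywhere.

**Lemma 6.** *Start with $A_1$ resting on $B_0$, $B_1$ on $A_0$, and $A_k,B_k$ on $A_{k-1},B_{k-1}$ respectively for $k\ge2$. Repeatedly admit an arc of largest violation. For $6(2^n-1)$ steps, every such arc advances a gate with $\gamma=D$ to its next position, to which we move. At each step the entering arc has violation at least $1$, and the leaving arc afterward has violation at most $-1$.*

*Proof.* Suppose that at every level the two gates rest on different inputs. Then $\{\theta(A_k),\theta(B_k)\}=\{0,D\}$ for all $k$. Set bit $k$ to $1$ if $\theta(A_k)=D$, and to $0$ otherwise. Initially all bits are $1$. View each resting gate as being in position 0. Both gates at level $k$ then have $\gamma=D$ if the bit is $1$, and $\gamma=-D$ if it is $0$.

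Let $k$ be the largest index whose bit is $1$. Each gate at that level has an arc of violation $D-q_k\ge n+1$. All other violations are smaller, because they are at most $n$ or equal $D-q_j$ for some $j<k$. So one of these two gates moves to position 1.

Its next two entering arcs have violations $D$ and $D+q_k$. A resting gate never has a violation above $D-1$. So this gate continues to position 3.

Now $\theta(A_k)=\theta(B_k)$, and all deeper gates have $\gamma=0$. The other gate at level $k$ again has the largest violation, $D-q_k$. It makes its three moves in the same way.

These six moves exchange the potentials of $A_j$ and $B_j$ for every $j\ge k$. Bit $k$ becomes $0$ and all later bits become $1$. The binary number has decreased by one, and this happens $2^n-1$ times. The signs of the violations are read from Table 2. ∎

**Proof of Theorem 3.** Create one agent and one good for each node. Agent $v$ values good $v$ at $1$. For an arc $v\to v'$, agent $v'$ values good $v$ at $e^{-\delta\cdot\text{cost}}$. All other nominal coefficients are $1/2$. Supplies are $\omega_v=w_v-b_v$. The remaining parameters are:

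- in case (a), $w_v=10\mu_k$ for nodes of level $k$, and $\eta=1/200$;
- in case (b), $w_v=10$ for all nodes, and $\eta=\mu_n/(40N)$;
- in both cases, $\delta=c_1\eta/N$, where $c_1=c_1(Q)\le1$ is sufficiently small.

With $c=c_1/1000$, the stated values of $\sigma$ satisfy $\sigma\le\delta/(5N)$.

Each of our network trees gives a regular connected matrix, consisting of the diagonal and the entries of the tree arcs. Put the network flows on the arc entries, and put $w_v$ minus the inflow to $v$ on the diagonal. These *nominal flows* have agent totals $w_v$ and good totals $\omega_v$.

A node of level $k$ meets at most two tree arcs of its own level and two of the next. Its inflow is therefore at most $6.3\mu_k$. Assign each entry the level of its arc, or of its node if it is diagonal. Every nominal flow of level $k$ is then at least $0.89\mu_k$.

*Each tree supports a state.* Impose $\alpha_{im}\beta_i=p_m$ on the matrix, and let $\lambda=\beta_{A_0}$. Paths in the matrix have fewer than $2N$ entries. So $\log(\beta_v/\lambda)$ and $\log(p_v/\lambda)$ are within $2N\sigma$ of $\delta\theta(v)$, and have absolute value at most $N\delta=c_1\eta$.

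Set $u_v=w_v(Q')^{-1}(\beta_v)$ and $\lambda=Q'(z)$, with $|z-1|\le\eta/2$. The function $(Q')^{-1}$ is continuously differentiable. For small $c_1$, it follows that

$$
|\beta_vu_v/\lambda-zw_v|\le\eta w_v/5,\qquad |p_v\omega_v/\lambda-\omega_v|\le\eta w_v/5 .
$$

Since $\sum w_v=\sum\omega_v$, the difference $\sum\beta_vu_v-\sum p_v\omega_v$ has opposite signs at $z=1\pm\eta/2$. Choose $z$ where it vanishes. There are then unique money flows on the matrix with agent totals $\beta_vu_v/\lambda$ and good totals $p_v\omega_v/\lambda$. Each total is within $\eta w_v$ of its nominal value.

The flow on an entry is a signed sum of the totals on either side of it. In case (a), use the side that contains only nodes of level at least $k$, where $k$ is the level of the entry. The error is at most $2\eta\cdot61\mu_k=0.61\mu_k$. In case (b), the error is at most $2\eta\cdot10N=\mu_n/2$.

All money flows are therefore positive. Multiplying them by $\lambda/p_m$ gives a state whose support is exactly this matrix.

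*SIMS follows the counter.* At such a state, the premium of an arc entry differs from $\delta$ times its violation by at most $2N\sigma\le0.4\delta$. Entries with nominal coefficient $1/2$ have negative premium. Violations are integers, so SIMS selects an arc of largest violation.

By Lemma 6, the next tree is contained in the enlarged matrix. At its state, the one omitted entry has negative premium. That state is therefore optimal on the enlarged matrix. It is the only optimum: prices and utilities are unique, the omitted entry must be zero, and flows on a tree are determined by their totals. Hence SIMS makes all $6(2^n-1)$ moves. ∎

### A.7 Implementation

**Proof of Proposition 6.** For each ordered pair of agents $(j,i)$, keep the goods held by $j$ in a heap with keys $\alpha_{im}/\alpha_{jm}$. Also maintain each agent's utility from goods that she holds alone. A highest premium is found by inspecting the $O(N^2)$ heap maxima.

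A forest has at most $N-1$ shared goods. After an entry is admitted, at most $N$ goods have more than one permitted holder. Merge the remaining goods into one good per agent. The restricted problem then has size $O(N)$. Its solution changes $O(N)$ support entries, which requires $O(N^2)$ heap updates.

If the enlarged matrix has a cycle, some optimum omits one of its at most $2N$ entries. Try each omission. It remains to solve a problem on a forest.

On each tree, rescale goods and utilities so that all coefficients equal one, as in RLW's standardization. The attainable utility vectors then form the base polytope of a polymatroid, whose rank on a set of agents is the total supply adjacent to that set. The decomposition algorithm (Fujishige, 1980; Groenevelt, 1991) maximizes a separable concave function over such a polytope on $N$ elements using at most $2N-1$ single-constraint problems and $O(N)$ submodular minimizations. Here the former are single-good problems and the latter are minimum cuts in networks of size $O(N)$. ∎
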